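# Wavelet-Galerkin methods on arbitrary index sets

Claude

*Autonomous unpublished manuscript*

**Abstract** — A wavelet-Galerkin projection is quasi-optimal in its energy norm for every set of wavelets, but the error of an ill-posed problem is measured in $L^2$. We study when quasi-optimality holds in other norms, uniformly over all finite index sets. For coercive pseudo-differential operators of given order and ellipticity ratio, we construct one compactly supported orthonormal wavelet basis for which it holds in a prescribed range of Besov and $L^p$-Sobolev norms. The dependence on the ellipticity ratio is necessary: every sufficiently regular, real, compactly supported orthonormal wavelet basis admits an elliptic convolution operator for which the least-squares method diverges with exact data. For Daubechies wavelets on the line and the symbol $|\omega|^{-\alpha}$ with large $\alpha$, the number of vanishing moments from which on the method is $L^2$-stable is $4^\alpha$, up to powers of $\alpha$.

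## 1. INTRODUCTION

Consider the equation

$$Af=g, \tag{1.1}$$

where $A$ smooths by $\alpha>0$ derivatives, $\|Af\|_Y\sim\|f\|_{H^{-\alpha}}$, and only perturbed data $g^\varepsilon$ are known. Let $\{\psi_\lambda\}$ be an orthonormal wavelet basis, $\Lambda$ a finite index set, and $X_\Lambda=\operatorname{span}\{\psi_\lambda\mid\lambda\in\Lambda\}$. The least-squares method determines $f_\Lambda\in X_\Lambda$ from

$$\langle Af_\Lambda\mid Av\rangle_Y=\langle g^\varepsilon\mid Av\rangle_Y,\qquad \forall v\in X_\Lambda. \tag{1.2}$$

For exact data $f_\Lambda=P_\Lambda f$, where $P_\Lambda$ is the orthogonal projection in the energy norm $\|A\cdot\|_Y$. This norm is weaker than the norm of $L^2$. The method is therefore useful only if $P_\Lambda$ is also bounded in $L^2$, uniformly in $\Lambda$.

Building on Natterer [17], Dicken and Maaß [11] proved optimal convergence rates when $\Lambda$ consists of all wavelets up to some scale. Their result holds for every operator of this type and every wavelet of regularity greater than $\alpha$. The reason for using wavelets, however, is that $\Lambda$ can be adapted to $f$. For this purpose [11] abandons (1.2) and uses Donoho's vaguelettes [12], which are easy to compute only for special operators.

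Later work also avoids (1.2) on adapted sets. Cohen, Hoffmann and Reiß [4] invert on a uniform space after thresholding, or use a thresholded iteration. The methods of [8, 14] add a penalty, and the adaptive Galerkin theory of [3] concerns the energy norm. For finite elements, estimates in other norms are available on mildly graded meshes [9, 10]. I know of no corresponding result for unrestricted sets of wavelets.

This paper asks whether (1.2) is stable on *all* index sets. The answer has three parts.

In Section 3 we fix an order, an ellipticity ratio and a range of smoothness. We then show that one compactly supported wavelet packet basis makes all Galerkin projections uniformly bounded in Besov and $L^p$-Sobolev norms, for all coercive pseudo-differential operators with these parameters. Consequently (1.2) obeys an error bound of the same form as the wavelet-vaguelette method, whatever rule selects $\Lambda$.

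In Section 4 we show that the quantifiers cannot be exchanged. For every real, compactly supported wavelet basis with enough regularity and vanishing moments, there is an elliptic convolution operator of the given order $\alpha$ for which (1.2) diverges with exact data.

Section 5 treats the symbol $|\omega|^{-\alpha}$, $\alpha\ge1/2$, and ordinary Daubechies wavelets with $N$ vanishing moments. They are $L^2$-stable on all index sets if $N\ge C\alpha^24^\alpha$. On the line they are unstable if $C\alpha^8\le N\le c\alpha^{-4}4^\alpha$. On uniform spaces a multiple of $\alpha$ vanishing moments is enough.

Several tools are borrowed. Testing with a rescaled coefficient vector is the device of [2]. The passage from Sobolev bounds to decay by commutators follows Beals [1] and Jaffard [15]. Sections 4 and 5 use Szegő's prediction theory, and Section 4 uses a winding argument of Balian–Low type. Divergence of least-squares projections for specially constructed operators and subspaces goes back to Seidman [18]. Lemarié and Tchamitchian showed that inverses of almost diagonal wavelet matrices need not be almost diagonal (see [16]).

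## 2. WAVELETS

We write $\hat f(\omega)=\int f(x)e^{-2\pi \mathrm i\omega\cdot x}dx$, $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $\|f\|_t=\|\langle D\rangle^tf\|$, where $\|\cdot\|$ is the $L^2$ norm and $m(D)$ is the Fourier multiplier with symbol $m$. The distance from $\theta$ to $\mathbf Z$ is $|\theta|_*$. In Sections 2 and 5 the positive constants $c,C$ depend only on the dimension $n$, unless stated otherwise.

**Definition 2.1.** A wavelet basis is an orthonormal basis of $L^2(\mathbf R^n)$ consisting of the functions $2^{jn/2}\psi(2^jx-Mk)$, $j\ge0$, $k\in\mathbf Z^n$, for finitely many generators $\psi$ and a fixed integer $M$, together with the translates of finitely many scaling functions. The latter are assigned to level $j=0$.

The Daubechies filter $H_0$ of order $N$ satisfies [7]

$$|H_0(\xi)|^2=\sum_{k=N}^{2N-1}\binom{2N-1}{k}x^k(1-x)^{2N-1-k},\qquad x=\cos^2\pi\xi. \tag{2.1}$$

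The derivative of $|H_0|^2$ is bounded by $C\sqrt N$, and $|H_0(1/4)|^2=1/2$. The high-pass filter has $|H_1(\xi)|=|H_0(\xi+1/2)|$. The scaling function $\psi^0=\varphi$ and the wavelet $\psi^1$ satisfy $\hat\psi^e(\omega)=H_e(\omega/2)\hat\varphi(\omega/2)$. For $e\in\{0,1\}^n$ let $\psi^e$ be the tensor product. Let $W_j$, $j\in\mathbf Z$, be the closed span of the level-$j$ wavelets $\psi^e_{jk}$, $e\ne0$.

On the line put

$$d_0(\omega)=\log^+|2\omega|,\qquad d_1(\omega)=\operatorname{dist}(\log|\omega|,[-\log2,0]).$$

In $\mathbf R^n$ put $d_e(\omega)=\sum_id_{e_i}(\omega_i)$. Finally let $\ell(d)=\min(d,d^2)$.

**Lemma 2.1.** *We have $|\hat\psi^e(\omega)|\le\exp\big(-cN\ell(d_e(\omega))\big)$.*

**Proof.** It suffices to take $n=1$. Let $h(\xi)=1$ for $|\xi|_*\le1/4$ and $h(\xi)=|\sin2\pi\xi|$ otherwise. For $x\le1/2$ the sum (2.1) is at most $4^{N-1}x^N(1-x)^{N-1}$, so

$$|H_0|\le h^N. \tag{2.2}$$

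Hence $|\hat\psi^e|\le\Phi_e^N$ with

$$\Phi_0(\omega)=\prod_{i\ge1}h(2^{-i}\omega),\qquad \Phi_1(\omega)=h\big((\omega+1)/2\big)\,\Phi_0(\omega/2).$$

These functions are continuous and independent of $N$. They are smaller than $1$ where $d_e>0$, they fall off quadratically at the boundary of $\{d_e=0\}$, and $\Phi_1(\omega)\le\pi|\omega|$.

It remains to find decay at infinity. Write $h(\xi)=|\cos\pi\xi|\,h_1(\xi)$. The function $h_1$ is continuous and at most $2$, with equality only at $\xi\equiv1/2$. Thus $\max h_1(\xi)h_1(2\xi)<4$. Since $\prod_i|\cos\pi2^{-i}\omega|\le1/|\pi\omega|$, we get $\Phi_0(\omega)\le C|\omega|^{-c}$. Together these facts give $\Phi_e\le e^{-c\ell(d_e)}$. $\square$

Next we replace $|D|$ by an operator that preserves the levels. Let $\rho_0(\theta)=|\theta|_*$, $\rho_1(\theta)=1-|\theta|_*$ and, for $e\neq0$,

$$\rho_e(\theta)=\Big(\sum_i\rho_{e_i}(\theta_i)^2\Big)^{1/2}\in[1/2,\sqrt n\,].$$

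Every $u\in W_0$ has the form $\hat u=\sum_ec_e\hat\psi^e$ with periodic $c_e$. Let $\mathsf D$ act on $W_0$ by multiplying $c_e$ by $\rho_e$. On $W_j$ define it by dilation, with an additional factor $2^j$.

**Lemma 2.2.** *Let $t\in\mathbf R$ and $N\ge C(1+t^2)$. For every finite sum $u=\sum u_j$ with $u_j\in W_j$,*

$$\big\||D|^tu-\mathsf D^tu\big\|\le C(1+|t|)N^{-1/2}\|\mathsf D^tu\|, \tag{2.3}$$

$$\big|\langle|D|^tu_j\mid|D|^tu_l\rangle\big|\le Ce^{-cN|j-l|}\|\mathsf D^tu_j\|\,\|\mathsf D^tu_l\|,\qquad|j-l|\ge2. \tag{2.4}$$

**Proof.** The periodic function $\rho_e$ is Lipschitz and equals $|\omega|$ on $\{d_e=0\}$. Therefore $|\log|\omega|-\log\rho_e(\omega)|\le Cd_e(\omega)$. With $d=d_e(\omega)$, Lemma 2.1 and the assumption on $N$ give

$$\big|(|\omega|/\rho_e)^t-1\big|\,|\hat\psi^e|\le C|t|\,d\,e^{C|t|d}e^{-cN\ell(d)}\le C|t|N^{-1/2}e^{-c'N\ell(d)}.$$

Each coset of $\mathbf Z^n$ contains at most $Ce^{nx}$ points with $d_e\le x$. Periodization now proves (2.3) for $u\in W_0$, and dilation proves it on each level.

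Outside the shell $2^{j-1-x}\le|\omega|_\infty\le2^{j+x}$ we have $d_e(2^{-j}\omega)\ge x\log2$. So for $x\ge1/2$, the Fourier transforms of $|D|^tu_j$ and $\mathsf D^tu_j$ have norm at most $Ce^{-cNx}\|\mathsf D^tu_j\|$ outside this shell. For $x=(|j-l|-1)/2$ the shells of levels $j$ and $l$ do not overlap. This gives (2.4), and the same bound for the scalar products of the errors $|D|^tu_j-\mathsf D^tu_j$. Summing over $j,l$ yields (2.3) in general. $\square$

The usual Sobolev weights $2^{jt}$ jump from one level to the next. We obtain slowly varying weights by splitting every level into narrow bands, using wavelet packets [5].

For $\mu\in\{0,1\}^q$ let $b_\mu(\theta)=2^{q/2}\prod_{i=0}^{q-1}H_{\mu_i}(2^i\theta)$. The $2^q\mathbf Z$-translates of the coefficient sequences of the $b_\mu$ form an orthonormal basis of $\ell^2(\mathbf Z)$. Apply the $n$-fold tensor product of this change of basis to each family $\{\psi^e_{jk}\}_k$ with $j\ge0$, $e\ne0$, and add the scaling functions of level $0$.

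The result is a real, compactly supported wavelet basis $\Psi_{N,q}$ with $M=2^q$. Its transform is Mallat's algorithm followed by $q$ filter steps, so it has linear cost. We also write $\Psi$ for the unitary map $c\mapsto\sum c_\lambda\psi_\lambda$.

**Lemma 2.3.** *Given $T,\eta>0$, there is a $q$ such that the following holds for all large $N$. There are numbers $r_\lambda\sim2^{j(\lambda)}$ such that $R=\operatorname{diag}(r_\lambda)$ and $V_t=\langle D\rangle^t\Psi R^{-t}$ satisfy*

$$\|V_tc-\Psi c\|\le\eta\|c\|+C_{N,q,T}\|R^{-1}c\|,\qquad|t|\le T. \tag{2.5}$$

**Proof.** Doubling $\theta$ acts on $2|\theta|_*$ as the tent map. Hence the conditions $|2^i\theta+\mu_i/2|_*\le1/4$, $0\le i<q$, confine $|\theta|_*$ to an interval of length $2^{-q-1}$, and these intervals tile $[0,1/2]$. By (2.2), $b_\mu\to0$ as $N\to\infty$, uniformly outside any neighbourhood of its interval.

Each tensor packet thus has a box in the variables $|\theta_i|_*$. Put $r_\lambda=2^j\rho_e(\theta_\lambda)$ with $\theta_\lambda$ in this box, and $r_\lambda=1$ for scaling functions. On the threefold enlarged box we have $\rho_e^t/\rho_e(\theta_\lambda)^t=1+O_T(2^{-q})$. The enlarged boxes have bounded overlap, and the packet components of a function are orthogonal. Therefore, on the wavelet part of the basis,

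$$\|\mathsf D^t\Psi R^{-t}-\Psi\|\le C_T2^{-q}+o(1),\qquad N\to\infty,\quad |t|\le T+1.$$

Choose first $q$ and then $N$ large. By (2.3), $\||D|^t\Psi R^{-t}-\Psi\|\le\eta$ on the wavelet part.

Finally, $|\langle\omega\rangle^t-|\omega|^t|\le C_T(|\omega|^{t-1}+\mathbf 1_{t>1})$. So replacing $|D|$ by $\langle D\rangle$ costs a multiple of $\|R^{-1}c\|$. The same is true of the scaling functions, by Lemma 2.1. $\square$

Write $|c|_t=\|R^tc\|$, and let $\ell^2_t$ be the corresponding space. By (2.5) and duality, $\|\Psi c\|_t\sim|c|_t$ for $|t|\le T$.

## 3. PROJECTION METHODS

We treat Galerkin's method for an operator $B$. The least-squares method is the case $B=A^*A$.

**Definition 3.1.** Let $\Omega\subset\mathbf R^n$ be open; $\Omega=\mathbf R^n$ is allowed. We call $B$ *$\kappa$-elliptic of order $2\tau$ on $\Omega$* if it is a pseudo-differential operator on $\mathbf R^n$ with symbol $b\in S^{2\tau}_{1,0}$, uniformly in $x$, and there are $b_0,c>0$ such that

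$$\operatorname{Re}b(x,\omega)\ge b_0|\omega|^{2\tau},\qquad|b(x,\omega)|\le\kappa b_0|\omega|^{2\tau}\qquad\text{for all }x\text{ and large }|\omega|,$$

$$\operatorname{Re}\langle Bf\mid f\rangle\ge c\|f\|_\tau^2\qquad\text{for }f\in C_0^\infty(\Omega).$$

An index set is *admissible* if it is finite and its basis functions are supported in $\Omega$. No grading or tree structure is required. The Galerkin projection $P_\Lambda f\in X_\Lambda$ is defined by $\langle B(f-P_\Lambda f)\mid v\rangle=0$ for all $v\in X_\Lambda$.

Let $G=R^{-\tau}\Psi^*B\Psi R^{-\tau}$ be the normalized stiffness matrix and $G_\Lambda$ its principal submatrix. For indices $\lambda,\mu$ with levels $j,j'$ and positions $x_\lambda,x_\mu$ put

$$E_S(\lambda,\mu)=2^{-S|j-j'|}\big(1+2^{\min(j,j')}|x_\lambda-x_\mu|\big)^{-S}.$$

**Theorem 3.1.** *Let $n,\tau,\kappa$ and $T\ge0$ be given, and let $S>T+|\tau|+2n$ be an integer. There is a $q$ such that, for all large $N$, the basis $\Psi_{N,q}$ has the following property. For every $\Omega$ and every $B$ that is $\kappa$-elliptic of order $2\tau$ on $\Omega$, and all admissible $\Lambda$,*

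$$|(G_\Lambda^{-1})_{\lambda\mu}|\le C\,E_S(\lambda,\mu), \tag{3.1}$$

$$\|f-P_\Lambda f\|_Z\le C\inf_{v\in X_\Lambda}\|f-v\|_Z. \tag{3.2}$$

*Here $Z$ is any Besov space on $\mathbf R^n$ of smoothness $|t|\le T$ with indices in $[1,\infty]$, or any Sobolev space $H^t_p$ with $|t|\le T$ and $1<p<\infty$. The constant does not depend on $\Lambda$ or $f$.*

**Proof.** Normalize $b_0=1$. Take the basis from Lemma 2.3, with $\eta=1/(24\kappa)$ and range $|\tau|+S+1$. Constants may now depend on $B$ and on the basis.

*Step 1: Sobolev bounds.* For $0\le s\le S$ the operator $B_s=\langle D\rangle^{s-\tau}B\langle D\rangle^{-s-\tau}$ has symbol $b\langle\omega\rangle^{-2\tau}$ modulo order $-1$. Gårding's inequality [19] gives

$$\operatorname{Re}\langle B_sf\mid f\rangle\ge\tfrac12\|f\|^2-C\|f\|\,\|f\|_{-1},\qquad\|B_sf\|\le2\kappa\|f\|+C\|f\|_{-1}.$$

Let $a$ be finitely supported and $d=R^sa$. Then

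$$\langle Ga\mid R^{2s}a\rangle=\langle B_sV_{\tau+s}d\mid V_{\tau-s}d\rangle.$$

Replace both factors $V_td$ by $\Psi d$, using (2.5) and $\|V_td\|_{-1}=\|V_{t-1}R^{-1}d\|\le C\|R^{-1}d\|$. Since $2\kappa(2\eta+\eta^2)\le1/4$, we obtain

$$\operatorname{Re}\langle Ga\mid R^{2s}a\rangle\ge\tfrac14|a|_s^2-C|a|_s|a|_{s-1}.$$

If $a$ is supported in $\Lambda$, then so is $R^{2s}a$. Hence $|a|_s\le4|G_\Lambda a|_s+C|a|_{s-1}$. For every $\epsilon>0$ we have $|a|_{s-1}\le\epsilon|a|_s+C_\epsilon|a|_0$, and coercivity gives $|a|_0\le C|G_\Lambda a|_0$. Therefore

$$|G_\Lambda^{-1}y|_s\le C|y|_s,\qquad0\le s\le S. \tag{3.3}$$

The same argument applies to $B^*$.

*Step 2: decay of $G$.* For large $N$ we have the standard estimate (cf. [6])

$$|G_{\lambda\mu}|\le C\,E_{S'}(\lambda,\mu),\qquad S'=S+n+1. \tag{3.4}$$

To see this, write $x_\lambda-x_\mu=(x_\lambda-x)+(x-y)+(y-x_\mu)$. Then $(x_\lambda-x_\mu)^\beta\langle B\psi_\mu\mid\psi_\lambda\rangle$ is a linear combination of terms

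$$\big\langle(\operatorname{ad}_x^{\beta_0}B)(x-x_\mu)^{\beta_1}\psi_\mu\ \big|\ (x-x_\lambda)^{\beta_2}\psi_\lambda\big\rangle,\qquad\beta_0+\beta_1+\beta_2=\beta.$$

The commutator has order $2\tau-|\beta_0|$. By regularity and vanishing moments, $\|(x-x_\lambda)^\beta\psi_\lambda\|_t\le C2^{j(t-|\beta|)}$ for any fixed range of $t$ and $\beta$, once $N$ is large. Measure the factor on the finer level in $H^{\tau-S'}$ and the other factor in the matching norm. This gives (3.4).

*Step 3: decay of the inverse.* Let $X$ be the diagonal matrix formed by one coordinate of the $x_\lambda$. By (3.4) and Schur's test, $\operatorname{ad}_X^kG_\Lambda$ maps $\ell^2_s$ to $\ell^2_{s+k}$, uniformly in $\Lambda$, whenever $0\le s\le s+k\le S$.

The matrix $\operatorname{ad}_X^S(G_\Lambda^{-1})$ is a fixed linear combination of products

$$G_\Lambda^{-1}(\operatorname{ad}_X^{k_1}G_\Lambda)G_\Lambda^{-1}\cdots(\operatorname{ad}_X^{k_i}G_\Lambda)G_\Lambda^{-1},\qquad k_1+\dots+k_i=S.$$

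By (3.3) it is uniformly bounded from $\ell^2_0$ to $\ell^2_S$. Thus

$$|x_\lambda-x_\mu|^S\,|(G_\Lambda^{-1})_{\lambda\mu}|\le C2^{-Sj}.$$

Also $|(G_\Lambda^{-1})_{\lambda\mu}|\le C2^{-S(j-j')}$ by (3.3). These two bounds give (3.1) for $j\ge j'$. The adjoint gives it for $j<j'$.

*Step 4: other norms.* The matrix of $P_\Lambda$ is $R^{-\tau}G_\Lambda^{-1}\mathbf 1_\Lambda GR^\tau$. For large $N$ the basis identifies $Z$ with the usual sequence space [16]. Matrices bounded by $E_S$ act boundedly on these sequence spaces for smoothness of modulus below $S-2n$. For Besov spaces this is Schur's test, and for $H^t_p$ it is the almost diagonal theorem of [13]. So $P_\Lambda$ is uniformly bounded on $Z$. Since it is a projection onto $X_\Lambda$, (3.2) follows. $\square$

We now include the data error.

**Theorem 3.2.** *Let $\langle Af\mid Av\rangle_Y=\langle Bf\mid v\rangle$ for $f,v\in L^2(\Omega)$, where $B$ is $\kappa$-elliptic of order $-2\alpha$ on $\Omega$. Use a basis from Theorem 3.1. For $g^\varepsilon=Af+z$ put $z_\lambda=\langle z\mid A\psi_\lambda\rangle_Y/\|A\psi_\lambda\|_Y$. Then the solution of (1.2) satisfies*

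$$\|f-f_\Lambda\|^2\le C\Big(\sum_{\lambda\notin\Lambda}|\langle f\mid\psi_\lambda\rangle|^2+\sum_{\lambda\in\Lambda}4^{\alpha j(\lambda)}|z_\lambda|^2\Big) \tag{3.5}$$

*for all $f\in L^2(\Omega)$, all $z$ and all admissible $\Lambda$, with one constant $C$.*

**Proof.** The first sum bounds $\|f-P_\Lambda f\|^2$ by (3.2). Moreover,

$$f_\Lambda-P_\Lambda f=\Psi R^\alpha G_\Lambda^{-1}y,\qquad y_\lambda=r_\lambda^\alpha\langle z\mid A\psi_\lambda\rangle_Y.$$

Since $\|A\psi_\lambda\|_Y\sim r_\lambda^{-\alpha}$, we have $|y_\lambda|\sim|z_\lambda|$. Apply (3.3) with $s=\alpha$. $\square$

**Remark 3.1.** The right-hand side of (3.5) has the form of the error of a singular value or wavelet-vaguelette expansion restricted to $\Lambda$. The estimate holds for each realization of the noise, so $\Lambda$ may depend on the data in any way. Only the scalar products of the data with the functions $A\psi_\lambda$ are used.

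## 4. DIVERGENCE ON ADAPTED SETS

Let $\sigma(\omega)\sim|\omega|^{-2\alpha}$ satisfy $\sigma(2\omega)=4^{-\alpha}\sigma(\omega)$. Put

$$[f,v]=\int\hat f\,\overline{\hat v}\,\sigma\,d\omega,\qquad \|f\|_E=[f,f]^{1/2},$$

and let $P^\sigma_\Lambda$ be the corresponding orthogonal projection onto $X_\Lambda$. The following lemma turns an instability of this scale-invariant model into divergence.

**Lemma 4.1.** *Suppose that $\|P^\sigma_{\Lambda'}f'\|$ is unbounded, where $f'\in L^2$ is a fixed function of finite energy and $\Lambda'$ runs through finite sets of wavelets of finite energy. Let $A$ be a convolution operator with symbol $|\hat k|\sim\langle\omega\rangle^{-\alpha}$ and $|\hat k|^2/\sigma\to1$ at infinity. Then there are finite sets $\Lambda_1\subset\Lambda_2\subset\dots$ exhausting the basis, and an $f\in L^2$, such that the solutions of (1.2) for exact data satisfy $\|f_{\Lambda_m}\|\to\infty$.*

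**Proof.** Fix $\Lambda'$ and an arbitrary finite set $\Lambda$. Move $\Lambda'$ and $f'$ to $J$ levels finer by unitary dilation, and call the results $\Lambda'_J$ and $f'_J$.

After multiplication by $2^{\alpha J}$, the images under $A$ of the dilated functions tend weakly to zero. Their scalar products with each other tend to those of the form $[\cdot,\cdot]$, by dominated convergence. Hence the normalized Galerkin system on $\Lambda\cup\Lambda'_J$ decouples in the limit, and the coefficients of $P_{\Lambda\cup\Lambda'_J}f'_J$ on $\Lambda'_J$ tend to those of $P^\sigma_{\Lambda'}f'$.

So every finite set has finite supersets whose projections have arbitrarily large $L^2$ norm. Choose a nested exhausting sequence of such sets, apply the Banach–Steinhaus theorem, and pass to a subsequence. $\square$

**Theorem 4.1.** *Let $\alpha>0$. Suppose that a wavelet basis has a real, compactly supported generator $\psi$ with*

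$$|\hat\psi(\omega)|\le C\min(|\omega|,|\omega|^{-1})^r,\qquad r>2\alpha+n/2.$$

*Then there is a convolution operator $A$ with an even, positive symbol $\hat k\in S^{-\alpha}_{1,0}$, $\hat k\sim\langle\omega\rangle^{-\alpha}$, for which the conclusion of Lemma 4.1 holds.*

**Proof.** We use only one wavelet on each level.

*Step 1: a Laurent series with a zero.* Choose a unit vector $\theta$ with $\theta_1\neq0$ such that $\hat\psi$ does not vanish identically on the line $\mathbf R\theta$. For $\xi\in[1,2]$ and $\phi\in\mathbf R$ put

$$a_i(\xi,\phi)=2^{(n/2-\alpha)i}\,\hat\psi(2^i\xi\theta)\,e^{-2\pi\mathrm i2^i\phi},\qquad i\in\mathbf Z.$$

Then $|a_i|\le C2^{-\alpha'|i|}$ for some $\alpha'>\alpha$. Since $\hat\psi$ is entire, its zeros on the line do not accumulate at $0$. So for no $\xi$ do all the $a_i$ vanish.

Let $z_0=2^{\alpha/2}$ and $F(\xi,\phi)=\sum_ia_iz_0^i$. An index shift shows that $F(2,2\phi)=\gamma F(1,\phi)$ with a constant $\gamma>0$.

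We claim that $\inf|F|=0$. Otherwise let $F_J$ be the sum over $|i|\le J$, with $J$ large. It is a polynomial in $\zeta=e^{-2\pi\mathrm i2^{-J}\phi}$ without constant term and without zeros on $|\zeta|=1$. Its winding number $w$ is therefore at least $1$ and independent of $\xi$. The functions $F_J(2,2\phi)$ and $\gamma F_J(1,\phi)$ have winding numbers $2w$ and $w$. They differ by less than their modulus, so $2w=w$, a contradiction.

By compactness, some sequence of the coefficient vectors $(a_i)$ converges termwise to a nonzero vector $a^*$ with $\sum_ia_i^*z_0^i=0$. We may require that $\phi=Mk_1\theta_1\xi$ with $k_1\in\mathbf Z$ along this sequence. Indeed, if $k_1$ is large, an arbitrarily small change of $\xi$ gives $Mk_1\theta_1\xi$ any prescribed value modulo $2^J$.

*Step 2: the operator.* For $k=(k_1,0,\dots,0)$ let $\psi_{jk}=2^{jn/2}\psi(2^jx-Mk)$ and $u_j=2^{\alpha j}\psi_{jk}$. Then $[u_l,u_j]=t_{j-l}$ depends only on $j-l$. Splitting frequency space into dyadic annuli gives

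$$t(z):=\sum_mt_mz^m=\int_{1\le|\omega|<2}\sigma(\omega)\,a_\omega(z)\,\bar a_\omega(1/z)\,d\omega.$$

Here $a_\omega(z)=\sum_i2^{(n/2-\alpha)i}\hat\psi_{0k}(2^i\omega)z^i$, and the bar conjugates the coefficients. Since $\psi$ is real, $a_{-\omega}=\bar a_\omega$.

Choose $\sigma$ smooth, even and positive, with its mass in the annulus concentrated near the two points $\pm\xi\theta$. By Step 1 we can make $t$ as close as we like, locally uniformly in $2^{-\alpha}<|z|<2^\alpha$, to

$$t^*(z)=a^*(z)\,\bar a^*(1/z)+\bar a^*(z)\,a^*(1/z).$$

The function $t^*$ vanishes at the real point $z_0$. It is not identically zero, since it equals $|a^*(z)|^2+|a^*(\bar z)|^2$ on the unit circle. By Hurwitz's theorem we can fix $k$ and $\sigma$ so that $t(z_1)=0$ for some $z_1$ with $2^{-\alpha}<|z_1|<2^\alpha$.

*Step 3: instability.* Let $\Lambda'_m$ consist of $\psi_{1k},\dots,\psi_{mk}$, and write

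$$u_0-P^\sigma_{\Lambda'_m}u_0=\sum_{l=0}^me_l^{(m)}u_l.$$

Suppose that these functions are bounded in $L^2$. A weak limit of the coefficients then satisfies

$$e_0=1,\qquad\sum_l4^{\alpha l}|e_l|^2<\infty,\qquad\sum_lt_{j-l}e_l=0\quad(j\ge1).$$

So $e(z)=\sum e_lz^l$ is holomorphic for $|z|<2^\alpha$, and $t(z)e(z)$ contains no positive powers of $z$. The same holds for $t(z)e(z)\bar e(1/z)$.

On the unit circle this last function is nonnegative and not identically zero. Hence it is a positive constant. But it is holomorphic in the annulus and vanishes at $z_1$, a contradiction.

Finally apply Lemma 4.1 with an even, positive, smooth $\hat k$ that equals $\sqrt\sigma$ for $|\omega|\ge1$. $\square$

The operator $A^*A$ just constructed is $\kappa$-elliptic on $\mathbf R^n$ for some $\kappa$. Theorem 4.1 applies to all the bases $\Psi_{N,q}$ with large $N$, including the ordinary Daubechies bases. So the basis in Theorem 3.1 must depend on $\kappa$.

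## 5. THE THRESHOLD FOR DAUBECHIES WAVELETS

From now on $\sigma(\omega)=|\omega|^{-2\alpha}$ and $P_\Lambda=P_\Lambda^\sigma$. We use the ordinary Daubechies wavelets $\psi^e_{jk}$, $j\in\mathbf Z$. For $f=\sum f_j$ with $f_j\in W_j$, put

$$\|f\|_{(t)}^2=\sum_j4^{jt}\|f_j\|^2.$$

For $t=0$ this is the $L^2$ norm. For $|t|$ below the regularity of the wavelet it is equivalent to the homogeneous Sobolev norm.

**Theorem 5.1.** *There are $c,C>0$, depending only on $n$, such that the following holds for $\alpha\ge1/2$ and $s\ge0$.*

*(a) If $N\ge C\alpha^24^s$, the projections $P_\Lambda$ onto all finite index sets are uniformly bounded in $\|\cdot\|_{(s-\alpha)}$.*

*(b) If $n=1$ and $C\alpha^8\le N\le c\alpha^{-4}4^s$, there is an $f\in W_0$ with $\sup_\Lambda\|P_\Lambda f\|_{(s-\alpha)}=\infty$. Only positive levels are needed in $\Lambda$.*

For a fixed operator on the line, stability therefore extends $\frac12\log_2N+O(1)$ derivatives beyond the energy norm, although the regularity of the wavelets grows linearly in $N$.

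Put $\delta=\alpha N^{-1/2}$. Let $\gamma_m$ be the cosine of the angle between $W_j$ and $W_{j+m}$ in the energy norm. Since $\mathsf D$ preserves the mutually orthogonal levels, Lemma 2.2 gives, for small $\delta$,

$$\gamma_1\le C\delta,\qquad\gamma_m\le Ce^{-cNm}\quad(m\ge2). \tag{5.1}$$

**Proof of Theorem 5.1 (a).** By (5.1), $\Theta=2\sum_{m\ge1}2^{sm}\gamma_m\le1/2$. Let $u=P_\Lambda f$, $x_j=2^{sj}\|u_j\|_E$ and $y_j=2^{sj}\|f_j\|_E$. Testing with $\sum_j4^{sj}u_j\in X_\Lambda$ yields

$$(1-\Theta)\|x\|^2\le(1+\Theta)\|x\|\,\|y\|.$$

On $W_j$ the energy norm is equivalent to $2^{-\alpha j}\|\cdot\|$, with constants independent of $j$. The claim follows. $\square$

For (b) we pass an error from each level to the next. It enters a level at the lower edge of the frequency band and must leave at the upper edge. The weight $\sigma$ differs by the factor $4^\alpha$ between these edges. The next lemma shows that a suitable index set makes the transfer with a loss that is only polynomial in $\alpha$.

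Let $\chi_k(\theta)=e^{-2\pi\mathrm ik\theta}$ on $\mathbf T=\mathbf R/\mathbf Z$. For a positive weight $w$, let $\Pi_\Lambda^w$ be the orthogonal projection of $L^2(\mathbf T)$ onto $\sqrt w\,\operatorname{span}\{\chi_k\mid k\in\Lambda\}$. Multiplication of a subspace by a function close to $1$ changes its projection only slightly, so

$$\|\Pi^w_\Lambda-\Pi^{w'}_\Lambda\|\le C\|w'/w-1\|_\infty. \tag{5.2}$$

**Lemma 5.1.** *Let $\log w$ be $L$-Lipschitz, $L\ge1$, and let $I,I'\subset\mathbf T$ be arcs of equal length. If $\|\mathbf 1_{I'}y\|\ge a\|y\|$ with $0<a\le1$, then there is a finite $\Lambda\subset\mathbf Z$ with*

$$\|\mathbf 1_I\Pi^w_\Lambda y\|\ge c\,a^3L^{-2}\|y\|.$$

**Proof.** We omit the superscript $w$. Let $K\chi_k=k\chi_k$. Conjugating $\Pi_\Lambda$ by a translation of $\theta$ translates the weight. Hence (5.2) gives, for every $\Lambda$,

$$\|[K,\Pi_\Lambda]\|\le CL. \tag{5.3}$$

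Write $w=|O|^2$ with an outer function $O$, so that $O$ and $1/O$ contain only the $\chi_k$ with $k\ge0$. The argument of $U=O/|O|$ is a conjugate function of $\frac12\log w$, so $\|U'\|\le L$.

The functions $o_k=\bar U\chi_k$ form an orthonormal basis with $\|(K-k)o_k\|\le L$. Moreover, $o_k/\sqrt w=\chi_k/O$ has its spectrum in $[k,\infty)$, and $o_k\sqrt w=\bar O\chi_k$ has its spectrum in $(-\infty,k]$.

*Step 1: adding one index.* Let $\nu\ge CL^2$ be an integer. Assume that

$$(k,k+3\nu]\cap\mathbf Z\subset\Lambda,\qquad[k-3\nu,k]\cap\Lambda=\emptyset. \tag{5.4}$$

Let $J(\beta)$ be the multiple of $(\sin\pi\nu\beta/\sin\pi\beta)^4\cos^{2\nu}\pi\beta$ with integral $1$. It is a nonnegative trigonometric polynomial of degree at most $3\nu$. Since $\cos^{2\nu}\pi\beta\le e^{-\nu\pi^2\beta^2}$ on $[-1/2,1/2]$, the usual estimate for Jackson's kernel gives

$$\int_{-1/2}^{1/2}|\beta|e^{L|\beta|}J(\beta)\,d\beta\le C/\nu.$$

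Define $o^\pm=w^{\pm1/2}\big((w^{\mp1/2}o_k)*(J\chi_k)\big)$. Then

$$\|o^\pm-o_k\|\le\int J(\beta)\big(e^{L|\beta|/2}-1+L|\beta|\big)\,d\beta\le CL/\nu.$$

By (5.4) and the location of the spectra, $\Pi_{\Lambda\cup\{k\}}o^+=o^+$ and $\Pi_\Lambda o^-=0$. So the rank-one projection $E=\Pi_{\Lambda\cup\{k\}}-\Pi_\Lambda$ satisfies $\|Eo_k-o_k\|\le CL/\nu$. Its range is therefore spanned by a unit vector $v=o_k+h$ with $\|h\|\le CL/\nu$.

The identity $(K-k)Eo_k=E(K-k)o_k+[K,E]o_k$ and (5.3) give $\|(K-k)v\|\le CL$. Hence

$$\big\|(1+|K-k|/\nu)h\big\|\le CL/\nu.$$

For $y,z\in L^2(\mathbf T)$ put $y_k=\langle y\mid o_k\rangle$ and $Y_k=\|(1+|K-k|/\nu)^{-1}y\|$, and define $z_k,Z_k$ in the same way. Then $\sum_kY_k^2\le C\nu\|y\|^2$, and

$$|\langle Ey\mid z\rangle-y_k\bar z_k|\le\Delta_k:=\frac{CL}\nu\big(Y_k|z_k|+|y_k|Z_k\big)+\frac{CL^2}{\nu^2}Y_kZ_k. \tag{5.5}$$

The numbers $\Delta_k$ do not depend on $\Lambda$. By the Cauchy–Schwarz inequality,

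$$\sum_k\Delta_k\le CL\nu^{-1/2}\|y\|\,\|z\|.$$

*Step 2: adding many indices.* Let $y'=\mathbf 1_{I'}y$. Define $z$ by letting $Uz$ be a unimodular constant times the translate of $Uy'$ that is supported in $I$. Then $|z_k|=|y'_k|$, so

$$\sum_k|y_kz_k|\ge|\langle y\mid y'\rangle|=\|y'\|^2.$$

By averaging we can choose the constant so that $\sum_k(\operatorname{Re}y_k\bar z_k)_+\ge\|y'\|^2/\pi$. With $\nu=\lceil CL^2/a^2\rceil$ we obtain

$$\sum_k\big((\operatorname{Re}y_k\bar z_k)_+-\Delta_k\big)\ge\|y'\|^2/4.$$

Hence some residue class modulo $7\nu$ contains a finite set $F$ with

$$\sum_{k\in F}(\operatorname{Re}y_k\bar z_k-\Delta_k)\ge\|y'\|^2/(30\nu).$$

Start from $\Lambda^0=\bigcup_{k\in F}(k,k+3\nu]\cap\mathbf Z$ and add the points of $F$ one at a time. Condition (5.4) holds at every step, so (5.5) gives

$$\operatorname{Re}\big\langle(\Pi_{\Lambda^0\cup F}-\Pi_{\Lambda^0})y\mid z\big\rangle\ge\|y'\|^2/(30\nu).$$

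The function $z$ is supported in $I$ and has norm $\|y'\|$. So one of the two sets satisfies $\|\mathbf 1_I\Pi_\Lambda y\|\ge\|y'\|/(60\nu)$. $\square$

Now let $n=1$ and $\psi=\psi^1$. Put

$$w_N(\theta)=\sum_l\sigma(\theta+l)|\hat\psi(\theta+l)|^2,\qquad w_0=\rho_1^{-2\alpha}.$$

By (2.3), $w_N/w_0=1+O(\delta)$. The function $\log w_0$ is $4\alpha$-Lipschitz. We identify $W_j$, with the energy norm, isometrically with $L^2(\mathbf T)$ by

$$\sum_kc_k\psi_{jk}\longmapsto2^{-\alpha j}\sqrt{w_N}\sum_kc_k\chi_k.$$

Let $Q_j$ be the energy-orthogonal projection onto $W_j$.

**Lemma 5.2.** *Let $\delta$ be small. For $u\in W_j$ we have $(Q_{j+1}u)(\theta)=\beta(\theta)u(2\theta)$. With $\theta=(1+t)/2$, $|t|\le1$, and a small absolute constant $c_0$,*

$$|\beta|\le C\delta e^{-cNt^2},\qquad\qquad|\beta|\ge c\delta\quad\text{for }t\in I:=[c_0N^{-1/2},2c_0N^{-1/2}].$$

**Proof.** Periodization of $[u,v]$ for $u\in W_0$, $v\in W_1$ gives

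$$\beta(\theta)=\frac{2^{\alpha+1/2}}{\sqrt{w_N(\theta)w_N(2\theta)}}\sum_l\sigma(\omega_l)T_l,\qquad\omega_l=1+t+2l,\quad T_l=\hat\psi(\omega_l)\overline{\hat\psi(\omega_l/2)}.$$

The factor in front of the sum lies between $ce^{-C\alpha|t|}$ and $Ce^{C\alpha|t|}$. Since $W_0\perp W_1$ in $L^2$, we have $\sum_lT_l=0$. So $\sigma$ may be replaced by $\sigma-1$.

Let $D_l=|\log|\omega_l||$. Then $D_l\ge|t|\log2$, and one of the numbers $d_1(\omega_l)$, $d_1(\omega_l/2)$ equals $D_l$. Hence

$$|T_l|\le e^{-cN\ell(D_l)},\qquad|\sigma(\omega_l)-1|\le2\alpha D_le^{2\alpha D_l}.$$

Summation gives the upper bound.

For $t\in I$ the terms with $l\ne0,-1$ contribute $O(e^{-cN})$. Thus $T_{-1}=-T_0+O(e^{-cN})$, and the sum equals

$$\big(\sigma(1+t)-\sigma(1-t)\big)T_0+O(e^{-cN}).$$

The bracket has modulus at least $4\alpha t\geq c\delta$. With $\xi=(1+t)/4$,

$$|T_0|=|H_0(t/2)|\,|H_0(\xi)|\,|H_0(\xi+1/2)|\,|\hat\varphi(\xi)|^2.$$

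The first and last factors are close to $1$. For small $c_0$ the derivative bound for $|H_0|^2$ gives $1/4\le|H_0(\xi)|^2\le3/4$, and $|H_0(\xi+1/2)|^2=1-|H_0(\xi)|^2$. Hence $|T_0|\ge c$. $\square$

**Proof of Theorem 5.1 (b).** Until the last paragraph all norms are energy norms.

*Choice of parameters.* Let $r=C_1\alpha^{2/3}$ and $\Gamma=\{\theta=(1+t)/2\mid|t|\le rN^{-1/2}\}$. By Lemma 5.2, every $u\in W_j$ satisfies

$$\|Q_{j+1}u\|\ge c\delta\|\mathbf 1_Iu\|,\qquad\|\mathbf 1_{\mathbf T\setminus\Gamma}Q_{j+1}u\|\le C\delta e^{-cr^2}\|u\|. \tag{5.6}$$

The arc $\Gamma$ is covered by $Cr$ arcs of length $|I|$. So if $\|\mathbf 1_\Gamma y\|\ge\frac12\|y\|$, Lemma 5.1 provides a finite $\Lambda$ with

$$\|\mathbf 1_I\Pi^{w_0}_\Lambda y\|\ge\eta\|y\|,\qquad\eta=c\,r^{-3/2}\alpha^{-2}. \tag{5.7}$$

Fix the absolute constant $C_1$ so large that $e^{-cr^2}$ is a small multiple of $\eta$ for all $\alpha\ge1/2$. Then $\eta\sim\alpha^{-3}$. The hypothesis $N\ge C\alpha^8$ makes $\delta$ a small multiple of $\eta$ as well. Put $\vartheta=c_2\delta\eta$ with a small constant $c_2$. Then

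$$\vartheta\sim\alpha^{-2}N^{-1/2},\qquad\vartheta\ge c/N.$$

By (5.1), the levels are nearly orthogonal in energy. Consequently, for $v$ in the sum of the levels up to $j$,

$$\|Q_{j+1}v\|\le C\delta\|v\|,\qquad\|Q_{j+l}v\|\le Ce^{-cNl}\|v\|\quad(l\ge2). \tag{5.8}$$

*The recursion.* Let $f=u_0\in W_0$ be nonzero and supported in $I$. We choose finite sets $\Lambda_1,\Lambda_2,\dots$ on the levels $1,2,\dots$ in turn. Let $P_m$ be the projection for $\Lambda_1\cup\dots\cup\Lambda_m$, with $P_0=0$, and put

$$e_m=f-P_mf,\qquad y_m=Q_{m+1}e_m,\qquad y_{-1}=u_0.$$

Whatever the choice of $\Lambda_{m+1}$, we have $e_{m+1}=e_m-(1-P_m)u_{m+1}$, where $u_{m+1}\in X_{\Lambda_{m+1}}$ solves

$$[(1-P_m)u_{m+1},v]=[y_m,v],\qquad\forall v\in X_{\Lambda_{m+1}}.$$

By (5.8), $P_m$ has norm at most $C\delta$ on $W_{m+1}$. Together with (5.2) this gives

$$\big\|u_{m+1}-\Pi^{w_0}_{\Lambda_{m+1}}y_m\big\|\le C\delta\|y_m\|,\qquad\|u_{m+1}\|\le2\|y_m\|. \tag{5.9}$$

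We prove by induction that the sets can be chosen so that

$$\|y_m\|\ge\vartheta\|y_{m-1}\|,\qquad\|\mathbf 1_\Gamma y_m\|\ge\tfrac12\|y_m\|. \tag{5.10}$$

For $m=0$ this follows from (5.6). Assume (5.10) up to $m$, and choose $\Lambda_{m+1}$ by (5.7) for $y=y_m$. Then (5.9) gives

$$\|\mathbf 1_Iu_{m+1}\|\ge\tfrac12\eta\|y_m\|. \tag{5.11}$$

We have

$$y_{m+1}=-Q_{m+2}u_{m+1}+Q_{m+2}P_mu_{m+1}+Q_{m+2}\Big(u_0-\sum_{i=1}^m(1-P_{i-1})u_i\Big).$$

The term with index $i$ in the bracket lies in the levels up to $i$. Its norm is at most $\|u_i\|\le2\vartheta^{\,i-1-m}\|y_m\|$. By (5.8),

$$\|y_{m+1}+Q_{m+2}u_{m+1}\|\le C\sum_{l\ge2}e^{-cNl}\vartheta^{-l}\,\|y_m\|\le Ce^{-cN}\|y_m\|.$$

This is negligible compared with $\delta\eta\|y_m\|$. By (5.6) and (5.11), $Q_{m+2}u_{m+1}$ has norm at least $c\delta\eta\|y_m\|$, and only a small fraction of it lies outside $\Gamma$. This proves (5.10) for $m+1$.

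*Conclusion.* The component of $P_mf$ on level $m$ is $u_m$. By (5.10) and (5.11), $\|u_m\|_E\ge\frac12\eta\,\vartheta^m\|f\|_E$. Hence

$$\|P_mf\|_{(s-\alpha)}\ge c_\alpha(2^s\vartheta)^m\|f\|_E.$$

If $N\le c\alpha^{-4}4^s$ with a small $c$, then $2^s\vartheta>1$, and the right-hand side tends to infinity. $\square$

**Corollary 5.1.** *Let $n=1$. Let $N^*(\alpha)$ be the least integer such that, for all $N\ge N^*(\alpha)$, the projections $P_\Lambda$ are uniformly bounded in $L^2$. For large $\alpha$,*

$$c\,\alpha^{-4}4^\alpha\le N^*(\alpha)\le C\alpha^24^\alpha.$$

*If $C\alpha^8\le N\le c\alpha^{-4}4^\alpha$, then the least-squares method for $A=\langle D\rangle^{-\alpha}$ diverges, for some $f\in L^2$ with exact data, along a nested exhausting sequence of index sets.*

**Proof.** Take $s=\alpha$ in Theorem 5.1 and apply Lemma 4.1. $\square$

## 6. EXAMPLES

For the Radon transform in $\mathbf R^n$, $n\ge2$, the operator $A^*A$ is convolution with a multiple of $|x|^{-1}$. Its symbol is a multiple of $|\omega|^{1-n}$, so $\alpha=(n-1)/2$. If $\Omega$ is bounded, cutting off the kernel smoothly outside $\Omega-\Omega$ gives an operator that is $2$-elliptic on $\Omega$. Theorems 3.1 and 3.2 therefore apply, with a basis independent of $\Omega$. On the whole space, Theorem 5.1 (a) gives $L^2$-stability on all index sets even for ordinary Daubechies wavelets of sufficiently high order.

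Let $A$ be a pseudo-differential operator with symbol in $S^{-\alpha}_{1,0}$ of modulus comparable to $|\omega|^{-\alpha}$ for large $|\omega|$, and suppose that $\|Af\|\ge c\|f\|_{-\alpha}$. Then $B=A^*A$ is $\kappa$-elliptic for some $\kappa$. So (3.5) holds without translation invariance or homogeneity.

Theorem 3.1 also covers well-posed problems. Let $B=1-\operatorname{div}(a(x)\nabla)$ on $\mathbf R^n$, where $a$ is uniformly positive definite and has bounded derivatives of all orders. In a suitable basis $\Psi_{N,q}$, the Ritz–Galerkin solution on any finite index set is quasi-optimal in $L^p$ and $W^{1,p}$, $1<p<\infty$, and in a prescribed range of Hölder–Zygmund norms.

Several points remain open. The constants have not been optimized, so the proofs give no practical values of $N$ and $q$. Bases adapted to a boundary are not treated. Theorem 5.1 (b) is proved only on the line and for $N\ge C\alpha^8$, and the power of $\alpha$ in $N^*(\alpha)$ is not determined.
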